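# Maximum Marginal Likelihood vs Minimum MSE: the price of tuning a ridge estimator for every full rank design

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hyperparameter of an empirical Bayes estimator can be tuned to perform well under the prior, or to approach the minimum Mean Squared Error (MSE) at every parameter value. We study both goals for the linear model with Gaussian noise of known variance, any design of full column rank, and a prior covariance proportional to the identity. We first give a variational formula for the best attainable ratio to the minimum MSE. It is exact up to a factor $1+\delta$ and a design-independent rescaling of the additive tolerance in the ratio. For the parameter MSE, we then determine up to constants how much Bayes efficiency must be given up to guarantee a given ratio. On some designs a clipped marginal likelihood estimator meets both goals asymptotically. On others no estimator does.

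## 1. INTRODUCTION

Regularized methods for system identification depend on hyperparameters that must be learned from the data [Pillonetto and De Nicolao, 2010]. The two standard choices are to maximize the marginal likelihood and to minimize an estimate of the MSE.

Aravkin et al. [2012] compared them for a prior covariance $\lambda I$. They showed that the marginal likelihood asymptotically minimizes a weighted MSE. In ill-conditioned simulations it was less sensitive to noise than its competitors, but it did not reach the minimum MSE. They conjectured that an MSE criterion should be weighted by how accurately each component can be estimated, and left a theory of these observations open.

The robustness of the marginal likelihood was studied further by Pillonetto and Chiuso [2015]. Asymptotic comparisons with risk estimation are in [Wahba, 1985, Mu et al., 2018, Chen and Zheng, 2026], and the instability of risk estimation is examined in [Lucka et al., 2018]. These works analyze particular rules. Here we ask what any rule can do, and obtain two results.

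1. Theorem 5 determines, for each design, how closely the minimum MSE can be approached, including the leading constant. The optimal rule uses a weighting of the kind conjectured by Aravkin et al. [2012].
2. Theorem 7 determines, up to constants and for the parameter MSE, the Bayes efficiency compatible with such a guarantee. The obstruction is a large gap in the spectrum of the design.

For the output error, Kneip [1994] showed that risk estimation nearly attains the minimum MSE. Oracle inequalities for the parameter error are given in [Cavalier et al., 2002, 2004, Cavalier and Golubev, 2006]. The closest result is that of Golubev [2010], who treats arbitrary spectra and bounds the risk by a penalized oracle risk. We borrow his calibration of quadratic forms by a Chernoff bound. The additions here are a clipping of the weights, which gives the optimal ratio, and a matching lower bound for every design.

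We also use the pairwise comparisons of Lepski [1990] and the constrained risk argument of Brown and Low [1996]. The second question follows the restricted Bayes viewpoint of Hodges and Lehmann [1952] and Efron and Morris [1971]. It parallels the conflict between AIC and BIC found by Yang [2005].

Section 2 defines the two criteria. Section 3 treats the minimum MSE and Section 4 the trade-off. Section 5 evaluates the results on two families of designs, and Section 6 concludes.

## 2. EMPIRICAL BAYES ESTIMATORS AND TWO MEASURES OF PERFORMANCE

Let $y=G\theta+v$, where $G\in\mathbb R^{n\times m}$ is fixed with singular values $d_1\ge\dots\ge d_m>0$, and $v\sim N(0,\sigma^2I)$ with $\sigma$ known. In the basis of right singular vectors, the least squares estimate is the sufficient statistic

$$x_k=\theta_k+\sqrt{w_k}\,\xi_k,\qquad w_k=\sigma^2/d_k^2,\qquad \xi\sim N(0,I_m). \tag{1}$$

Put $\kappa=w_m/w_1$. Under the prior $N(0,\lambda I)$ the posterior mean $\theta(\lambda)$ has entries $p_kx_k$, where $p_k=p_k(\lambda)=\lambda/(\lambda+w_k)$ and $\lambda\in[0,\infty]$.

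Errors are measured by $\|\theta\|_q^2=\sum q_k\theta_k^2$ with $q_k>0$. The choices $q_k=1,d_k^2,d_k^4$ give the parameter, output and weighted MSE of Aravkin et al. [2012]. With $u_k=q_kw_k$ and $b_k(\lambda)=u_k(1-p_k)^2$, the MSE of $\theta(\lambda)$ is $B(\lambda)+V(\lambda)$, where

$$B(\lambda)=\sum_k b_k(\lambda)\frac{\theta_k^2}{w_k},\qquad V(\lambda)=\sum_k u_kp_k^2 .$$

The function $B$ is nonincreasing and $V$ is increasing. Let $R(\theta)=\min_\lambda[B(\lambda)+V(\lambda)]$ be the minimum MSE. Since $R(0)=0$, we fix a tolerance $\epsilon>0$ and define the *oracle ratio* of an estimator as

$$\rho_\epsilon(\hat\theta)=\max\left\{1,\ \sup_\theta\frac{\mathbb E_\theta\|\hat\theta-\theta\|_q^2}{R(\theta)+\epsilon}\right\}. \tag{2}$$

The second criterion is used only with $q_k=1$. Let $\mathbb E_\lambda$ also average over $\theta\sim N(0,\lambda I)$, with $0<\lambda<\infty$. The Bayes risk is $\bar R=\bar R(\lambda)=\sum w_kp_k$, and the relative *regret* is

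$$\mathrm{Reg}_\lambda(\hat\theta)=\frac{\mathbb E_\lambda\|\hat\theta-\theta\|^2}{\bar R}-1=\frac{\mathbb E_\lambda\|\hat\theta-\theta(\lambda)\|^2}{\bar R}. \tag{3}$$

Under $\mathbb E_\lambda$ we write $x_k=\sqrt{\lambda+w_k}\,g_k$, with $g\sim N(0,I_m)$. The letters $C,c$ denote universal positive constants, and subscripts show any dependence.

The marginal likelihood can behave very differently under the two criteria.

**Proposition 1.** Let $q_k=1$ and let $\hat\lambda^{ML}$ maximize the marginal likelihood.

(i) If $\mathcal I=\sum p_k(\lambda)^2\ge C\log(2m)$, then $\mathrm{Reg}_\lambda(\theta(\hat\lambda^{ML}))\le C\log(2m)/\mathcal I$.

(ii) If $m\ge2$ and $\epsilon\le mw_1$, then $\rho_\epsilon(\theta(\hat\lambda^{ML}))\ge\kappa^{2/3}/(16m)$.

**Proof.** (i) We use a standard Hellinger argument. Put $s_k(X)=1+p_k(X-1)$ and $Y(X)=\sum\log s_k$. Then $X=\hat\lambda^{ML}/\lambda$ minimizes $F=\sum g_k^2/s_k+Y$. At any fixed argument,

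$$\mathbb E\,e^{-(F-F(1))/4}=e^{-h},\qquad h=\tfrac12\sum_k\log\cosh(\tfrac12\log s_k)\ge\tfrac m2\log\cosh\frac{Y}{2m}.$$

Round $X$ up to the nearest point at which $Y$ is an integer. This increases $F$ by at most $1$ and changes $h$ by at most $1/4$. Each such point is therefore obtained with probability at most $e^{1/4-h}$. Summing over these points gives $\mathbb Ee^{h(X)/2}\le Cm$.

Let $d=\log X$ if $X\ge1$ and $d=1-X$ otherwise. Since $|\log s_k|\ge p_kd$, we have $h\ge c\mathcal I\min(d,d^2)$. Consequently

$$\mathbb E(X-1)^4\le C(\log(2m)/\mathcal I)^2,\qquad \mathbb P(X<1/2)\le Cme^{-c\mathcal I}.$$

Coordinate $k$ contributes $w_kp_k\cdot p_k(1-p_k)g_k^2(X-1)^2/s_k^2$ to the squared distance in (3). For $X\ge1/2$ the factor after $w_kp_k$ is at most $g_k^2(X-1)^2$. For $X<1/2$ it is at most $g_k^2/s_k\le g_k^2+|Y|$, because $F(X)\le F(1)$. Also $|Y|\le4h+2m$. The Cauchy–Schwarz inequality now gives (i).

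(ii) The optimality condition $\sum x_k^2/(\hat\lambda^{ML}+w_k)^2\le\sum1/(\hat\lambda^{ML}+w_k)$ implies $\hat\lambda^{ML}+w_1\ge x_1^2/m$. Take $\theta=(\sqrt{2mw_m},0,\dots,0)$. Then $\hat\lambda^{ML}\ge w_m$ whenever $\xi_1\ge0$, so the MSE is at least $w_m/8$. Evaluating $B+V$ at $\lambda=2(w_mw_1^2)^{1/3}$ gives $R(\theta)\le m(w_mw_1^2)^{1/3}$. ∎

We shall need to bound the noise term $\mathcal N(\lambda)=\sum u_kp_k^2\xi_k^2$ at a random argument.

**Lemma 2.** For any random $\hat\lambda$ and $r>1$, $\ \mathbb E\,\mathcal N(\hat\lambda)\le C_r\|V(\hat\lambda)\|_{L^r}$.

**Proof.** Let $v_0=\|V(\hat\lambda)\|_{L^r}$, and let $\mu_i$ be the largest $\lambda$ with $V(\lambda)\le2^iv_0$. Choose $a$ with $r(1-1/a)>1$. The function $\mathcal N$ is nondecreasing and $\|\mathcal N(\mu)\|_{L^a}\le C_aV(\mu)$. By Hölder's and Markov's inequalities,

$$\mathbb E\,\mathcal N(\hat\lambda)\le v_0+\sum_{i\ge0}\mathbb E[\mathcal N(\mu_{i+1});V(\hat\lambda)>2^iv_0]\le v_0+C_av_0\sum_{i\ge0}2^{i+1-ir(1-1/a)}.\qquad∎$$

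## 3. HOW CLOSELY THE MINIMUM MEAN SQUARED ERROR CAN BE APPROACHED

In this section the weights $q_k$ are arbitrary. Define

$$U(\lambda)=V(\lambda)+\epsilon,\qquad L(\lambda)=\log\frac{U(\lambda)}\epsilon,\qquad D(t)=\frac12\sum_k[t_k-\log(1+t_k)],$$

$$\Psi(\epsilon)=\max\left\{1,\ \sup_{\lambda\in[0,\infty]}\ \sup_{t\ge0:\ D(t)\le L(\lambda)}\frac{\sum_ku_kt_k}{\sum_kb_k(\lambda)t_k+U(\lambda)}\right\}. \tag{4}$$

Here $t$ is a profile of signal to noise ratios, and $D(t)$ is the Kullback–Leibler divergence of the corresponding Gaussian model from pure noise. The constraint selects signals too weak to be acted on without a large risk at $\theta=0$. The fraction compares the cost of ignoring such a signal with the MSE at $\lambda$.

Fix $\psi\ge\Psi(\epsilon)$ and $0<\eta<1/4$, and write $z_k=x_k/\sqrt{w_k}$.

**Lemma 3.** Let $\lambda>0$ and $a_k=(u_k-\psi b_k(\lambda))_+$. There is $s\ge L/(\psi U)$ such that, whenever $0\le c_k\le a_k$, the statistic $T=\sum c_k(z_k^2-1)$ and its mean $\tau$ satisfy

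$$\mathbb P_\theta\{T>4\tau/\eta+(1+\eta)\psi U\}\le(\epsilon/U)^{1+\eta/2}, \tag{5}$$

$$\mathbb E_\theta\exp\{\eta s(\tau/(1+\eta)-T)\}\le\exp(\eta^2s\psi U). \tag{6}$$

Moreover

$$\nu(\lambda):=\max_ku_kp_k^2\le2\psi U/\sqrt L. \tag{7}$$

**Proof.** For $2s\max a_k<1$ put

$$\phi(s)=-\sum_k[sa_k+\tfrac12\log(1-2sa_k)],\qquad t_k=\frac{2sa_k}{1-2sa_k}.$$

Then $D(t)=s\sum a_kt_k-\phi(s)$. Choose $s$ so that $D(t)=L$. Since $t_k=0$ wherever $a_k=0$, definition (4) gives $\sum a_kt_k\le\psi U$. Hence

$$s^2\sum a_k^2\le\phi(s)\le s\psi U-L. \tag{8}$$

In particular $s\ge L/(\psi U)$. If all $a_k$ vanish, take $s=L/(\psi U)$, and (8) still holds.

Let $\alpha=1-\eta/4$. The power series of $\phi$ gives $\phi(\alpha s)\le\alpha^2\phi(s)$. The noncentral chi-square generating function then gives

$$\log\mathbb Ee^{\alpha sT}\le\alpha^2\phi(s)+4\alpha s\tau/\eta.$$

By (8), the logarithm of the probability in (5) is at most

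$$\alpha^2(s\psi U-L)-\alpha(1+\eta)s\psi U\le-\alpha(1+\eta)L\le-(1+\eta/2)L.$$

Similarly, $\log\mathbb Ee^{-\eta sT}\le\eta^2s^2\sum c_k^2-\eta s\tau/(1+\eta)$, which proves (6).

For (7), fix $k$ and apply the construction at $\lambda'=\max(\lambda,2\sqrt\psi\,w_k)$. At that point

$$\tfrac34u_k\le a_k<\frac1{2s}\le\frac{\psi U(\lambda')}{2L(\lambda)}.$$

Since $U(a\lambda)\le a^2U(\lambda)$ for $a\ge1$, we have $U(\lambda')\le4\psi U(\lambda)/p_k^2$. Thus $\nu\le\frac83\psi^2U/L$. Take the geometric mean of this bound and $\nu\le U$. ∎

We now define the tuning rule. Let $A\ge1$ be a large constant depending only on $\eta$. If $V(\infty)\le A\epsilon$, use least squares, for which all the upper bounds below are immediate. Otherwise define a finite grid $\lambda_0<\lambda_1<\cdots$, ending at $\infty$, by

$$V(\lambda_i)=\min\{A\epsilon(1+\eta)^i,\ V(\infty)\}.$$

A subscript $i$ on $B,V,U,L,\nu$ denotes evaluation at $\lambda_i$.

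*Step 1.* Let $\hat\imath$ be the smallest $i$ such that

$$T_{ij}:=\sum_k\big(b_k(\lambda_i)-\psi b_k(\lambda_j)\big)_+(z_k^2-1)\le(1+2\eta)\psi U_j\quad\text{for all }j>i. \tag{9}$$

The positive part removes the components that are too noisy for $\lambda_j$ to reduce their squared bias by the factor $\psi$.

*Step 2.* Let $n_0$ be the smallest integer with $(1+\eta)^{1-n_0}\le\eta^3/4$. Put $\tilde b_{ki}=b_k(\lambda_i)$ if $p_k(\lambda_i)\ge\eta$, and $\tilde b_{ki}=u_k$ otherwise. Let $\tilde\imath$ minimize

$$\hat R_i=\sum_k\tilde b_{ki}(z_k^2-1)+V_i\quad\text{over the window }|i-\hat\imath|\le n_0. \tag{10}$$

**Lemma 4.** Fix $\theta$ and a grid index $o$. Put $\mathsf R=B_o+U_o$ and $\mathcal E=\{\hat\imath>o,\ \psi U_{\hat\imath}\ge4B_o/\eta^2\}$. For $A$ large enough,

$$\mathbb E_\theta\max(B_{\hat\imath},\mathsf R)\le(1+9\eta)\psi\mathsf R, \tag{11}$$

$$\|V_{\hat\imath}1_{\mathcal E}\|_{L^{1+\eta/4}}\le C_\eta\epsilon,\qquad \mathbb E_\theta[\mathcal N(\lambda_{\hat\imath});\hat\imath>o]\le C_\eta(B_o/\psi+\epsilon). \tag{12}$$

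**Proof.** Write $\tau_{ij}=\mathbb ET_{ij}$ and $M=\max_{i<o}(\tau_{io}/(1+\eta)-T_{io})_+$, with $M=0$ if $o=0$. By (6) and Jensen's inequality,

$$\mathbb EM\le\psi U_o\Big(\eta+\frac{\log(1+o)}{\eta L_o}\Big)\le2\eta\psi U_o.$$

The last step holds for large $A$ because $L_o\ge\log A+(o-1)_+\log(1+\eta)$.

If $\hat\imath\ge o$, then $B_{\hat\imath}\le B_o$. If $\hat\imath<o$, then (9) gives

$$B_{\hat\imath}\le\psi B_o+\tau_{\hat\imath o}\le\psi B_o+(1+\eta)\big[(1+2\eta)\psi U_o+M\big].$$

This proves (11).

Now let $i>o$ satisfy $\psi U_i\ge4B_o/\eta^2$. If $\hat\imath=i$, then (9) fails for a pair $(i-1,j)$ with $j\ge i$. For such a pair, $4\tau_{i-1,j}/\eta\le4B_o/\eta\le\eta\psi U_j$. So (5) gives

$$\mathbb P(\hat\imath=i)\le\sum_{j\ge i}(\epsilon/U_j)^{1+\eta/2}\le C_\eta(\epsilon/V_i)^{1+\eta/2}.$$

Multiplying by $V_i^{1+\eta/4}$ and summing proves the first bound in (12). On $\{\hat\imath>o\}\setminus\mathcal E$ we have $V_{\hat\imath}\le4B_o/(\eta^2\psi)$. The second bound follows from Lemma 2, applied to the variable equal to $\lambda_{\hat\imath}$ on $\{\hat\imath>o\}$ and to zero elsewhere. ∎

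**Theorem 5.** For each $\delta>0$ there is $C_\delta\ge1$ such that the following hold for every $G$ of full column rank and all $\sigma,q,\epsilon$.

(i) Every estimator satisfies $\rho_{\epsilon/C_\delta}(\hat\theta)\ge\Psi(\epsilon)/(1+\delta)$.

(ii) The rule (9)–(10), with $\psi=\Psi(\epsilon)$ and with $\eta,A$ depending only on $\delta$, satisfies
$$\rho_{C_\delta\epsilon}(\theta(\lambda_{\tilde\imath}))\le(1+\delta)\Psi(\epsilon).$$

**Proof.** (i) Let $\rho=\rho_{\epsilon/C_\delta}(\hat\theta)$ be finite. Take $(\lambda,t)$ feasible in (4), and put $W=\sum b_kt_k+U$. Choose $t_\eta$ so that $\log(1+a)\le\eta a/2$ for $a>t_\eta$, and let $t_k'=(1-\eta)t_k$. Consider the product prior

$$\theta_k=\sqrt{w_kt_k'}\ \text{ if }t_k>t_\eta,\qquad \theta_k\sim N(0,w_kt_k')\ \text{ otherwise}.$$

Let $\mathbb E'$ denote expectation under this prior. Let $\Lambda$ be the log likelihood ratio of the resulting law of $x$ against $\theta=0$.

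A fixed coordinate contributes mean $t_k'/2$ and variance $t_k'$ to $\Lambda$. A Gaussian coordinate contributes mean $D(t_k')$ and variance $t_k'^2/2$. In both cases the mean is at most $(1-\eta/2)D(t_k)$ and the variance is at most $C_\eta D(t_k)$. Chebyshev's inequality gives

$$\mathbb P'(\Lambda>L+a)\le\frac{C_\eta L}{(\eta L/2+a)^2}\le\eta^2$$

for some $a$ depending only on $\eta$.

Put $\mathcal A=\{\Lambda\le L+a\}$. The risk at zero is at most $\rho\epsilon/C_\delta$, so a change of measure gives

$$\mathbb E'[\|\hat\theta\|_q^2;\mathcal A]\le e^{L+a}\rho\epsilon/C_\delta\le e^a\rho W/C_\delta.$$

We also have $\mathbb E'\|\hat\theta-\theta\|_q^2\le\rho W$. Finally $\mathbb E'\|\theta\|_q^4\le3(\mathbb E'\|\theta\|_q^2)^2$, so by Cauchy–Schwarz

$$\mathbb E'[\|\theta\|_q^2;\mathcal A]\ge(1-3\eta)\sum u_kt_k.$$

The triangle inequality on $\mathcal A$ yields

$$(1-3\eta)\sum u_kt_k\le\rho W\big(1+\sqrt{e^a/C_\delta}\big)^2.$$

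Choose $\eta$ small and then $C_\delta$ large, and take the supremum in (4).

(ii) Let $\lambda_o$ be the first grid point at or above a minimizer of $B+V$. Then $\mathsf R\le(1+\eta)R(\theta)+(A+1)\epsilon$. Write $R_i=B_i+V_i$ and $\mathcal L_i=\|\theta(\lambda_i)-\theta\|_q^2$, and put

$$\mathcal B=\{\hat\imath>o+n_0,\ U_{\hat\imath}\ge4B_o/\eta^2\}\subset\mathcal E.$$

On $\mathcal B$ we have $\mathcal L_{\tilde\imath}\le2B_o+2\mathcal N(\lambda_{\tilde\imath})$, and both $B_o$ and $V_{\tilde\imath}$ are at most $C_\eta V_{\hat\imath}$. By (12) and Lemma 2, $\mathbb E[\mathcal L_{\tilde\imath};\mathcal B]\le C_\eta\epsilon$.

Outside $\mathcal B$, the window lies in a fixed set $\mathcal S=\{i:V_i\le C_\eta\mathsf R\}$. It also contains an index $i$ with

$$R_i\le\max(B_{\hat\imath},\mathsf R)+\eta\mathsf R. \tag{13}$$

To see this, take $i=o$ if $|\hat\imath-o|\le n_0$, take $i=\hat\imath$ if $\hat\imath<o-n_0$, and take $i=\hat\imath-n_0$ otherwise.

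It remains to control the fluctuations on $\mathcal S$. Let $\tilde R_i=\mathbb E\hat R_i$, so that $R_i\le\tilde R_i\le R_i/(1-\eta)^2$. For $i<j$,

$$0\le\tilde b_{ki}-\tilde b_{kj}\le\min\{\tilde b_{ki},\ 2u_kp_k(\lambda_j)^2/\eta\}.$$

Direct calculation then gives

$$\mathrm{Var}(\hat R_i-\hat R_j)\le8\nu_j(\tilde R_i+\tilde R_j)/\eta^2,\qquad \mathrm{Var}\,\mathcal L_i\le4\nu_iR_i.$$

Let $\Xi$ be the sum of the quantities

$$\big(\mathcal L_i-(1+\eta)R_i\big)_+\quad\text{and}\quad\big(|\hat R_i-\hat R_j-\tilde R_i+\tilde R_j|-\eta(\tilde R_i+\tilde R_j)\big)_+,$$

taken over $i\in\mathcal S$ and over pairs in $\mathcal S$ with $0<j-i\le2n_0$, respectively. We use $(|X|-a)_+\le X^2/(4a)$, then (7) and the geometric spacing of the grid:

$$\mathbb E\,\Xi\le C_\eta\sum_{i\in\mathcal S}\nu_i\le\frac{C_\eta\psi\mathsf R}{\sqrt{\log A}}.$$

The constant does not depend on $A$, so $\mathbb E\,\Xi\le\eta\psi\mathsf R$ for large $A$.

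Outside $\mathcal B$, the definition of $\tilde\imath$ gives $\mathcal L_{\tilde\imath}\le(1+C\eta)R_i+C\Xi$ for every $i$ in the window. Together with (11) and (13), this shows

$$\mathbb E\mathcal L_{\tilde\imath}\le(1+C\eta)\psi\mathsf R+C_\eta\epsilon.$$

Choosing $\eta$ small proves (ii). ∎

The next bounds often suffice to evaluate $\Psi$.

**Proposition 6.** Let $S_j=\sum_{k\le j}u_k$ and

$$\chi=\max_j\frac{\max_{k\le j}u_k}{S_j+\epsilon}\log\Big(e+\frac{S_j}\epsilon\Big).$$

Then

$$\frac{2\max_ku_k}{S_m+\epsilon}\log\Big(1+\frac{S_m}\epsilon\Big)\le\Psi(\epsilon)\le\Big(1+\sqrt{2\chi+2\sqrt\chi}\Big)^2 .$$

**Proof.** For the lower bound take $\lambda=\infty$ and a single nonzero $t_k=2L(\infty)$.

For the upper bound, let $\psi$ be the right-hand side and $a_k=(u_k-\psi b_k(\lambda))_+$. We must show that $D(t)\le L$ implies $\sum a_kt_k\le\psi U$. We may assume that some $a_k$ is positive, and we let $j$ be the last such index.

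Then $p_k\ge1-\psi^{-1/2}$ for $k\le j$. Hence $f:=U/(S_j+\epsilon)\ge(1-\psi^{-1/2})^2$. Also $L\le\max(1,f)\log(e+S_j/\epsilon)$.

By convex duality, $s\sum a_kt_k\le D(t)+\phi(s)$, and $\phi(s)\le s^2\sum a_k^2/(1-2s\max a_k)$. Optimizing over $s$, as in [Laurent and Massart, 2000], gives

$$\sum a_kt_k\le2\Big(L\sum a_k^2\Big)^{1/2}+2L\max a_k\le(2\sqrt\chi+2\chi)\frac{\max(1,f)}fU\le\psi U.\qquad∎$$

For the output and weighted MSE the $u_k$ are nonincreasing, so $\chi\le u_1/\epsilon$ whatever the conditioning. Of the three criteria, only the parameter MSE is made hard to approach by ill-conditioning. We restrict attention to it from now on.

## 4. THE TRADE-OFF BETWEEN MARGINAL LIKELIHOOD AND MINIMUM MSE TUNING

Let $q_k=1$, so that $S_j=w_1+\dots+w_j$. For $\varrho\ge1$ put

$$r_j=\epsilon+S_{j-1},\qquad n_j=m-j+1,\qquad \ell_j=\log_+\frac{w_j}{\varrho r_j}.$$

Thus $\ell_j>0$ only if direction $j$ is more than $\varrho$ times noisier than all the preceding ones together. Define

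$$\beta(\varrho,\lambda)=\frac1{\bar R(\lambda)}\,\mathbb E\max_{j\le m}\Big[\lambda\sum_{k\ge j}p_kg_k^2\ \mathbf 1\Big\{\sum_{k\ge j}\frac{\lambda g_k^2}{w_k}\le\ell_j\Big\}\Big],\qquad \beta(\varrho)=\sup_\lambda\beta(\varrho,\lambda). \tag{14}$$

This is the relative energy of the part of the Bayes estimate that lies beyond such a gap and is too weak to be distinguished from noise.

**Theorem 7.** Let $G$ have full column rank, and let $\epsilon>0$ and $\varrho\ge1$.

(i) If $\rho_\epsilon(\hat\theta)\le\rho\le\varrho$, then for every $\lambda$
$$\sqrt{\mathrm{Reg}_\lambda(\hat\theta)}\ge\sqrt{\beta(\varrho,\lambda)}-4(\rho/\varrho)^{1/4}.$$

(ii) For each $\delta>0$ there are explicit statistics $\lambda^-,\lambda^+$ with the following property. For any tuning rule $\lambda^\circ$, and in particular for $\hat\lambda^{ML}$, the clipped rule $\hat\lambda=\max\{\lambda^-,\min(\lambda^\circ,\lambda^+)\}$ satisfies

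$$\rho_{C_\delta\epsilon}(\theta(\hat\lambda))\le(1+\delta)\Psi(\epsilon)+C_\delta\varrho \tag{15}$$

and, for every $\lambda$,

$$\mathrm{Reg}_\lambda(\theta(\hat\lambda))\le\mathrm{Reg}_\lambda(\theta(\lambda^\circ))+\delta+C_\delta\big(\beta(\varrho)+\epsilon/\bar R(\lambda)\big). \tag{16}$$

**Proof.** Write $H_j=\sum_{k\ge j}p_k^2x_k^2=\lambda\sum_{k\ge j}p_kg_k^2$.

(i) Let $\mathcal E_j$ be the event in (14). It is null unless $\ell_j>0$. For such a $j$, let $\mathbb E^j$ refer to the prior with $\theta_k\sim N(0,\lambda)$ for $k<j$ and $\theta_k=0$ for $k\ge j$. With $T=\sum_{k\ge j}\lambda/w_k$,

$$\mathbb E^jR(\theta)\le\inf_{\mu>0}\Big[\frac{\lambda S_{j-1}^2}{\mu^2}+S_{j-1}+\frac{\mu^2T}\lambda\Big]=S_{j-1}(1+2\sqrt T).$$

On $\mathcal E_j$, the density of $x$ under $\mathbb E_\lambda$ is at most $(1+T)^{-1/2}e^{\ell_j/2}$ times its density under $\mathbb E^j$. Therefore

$$\mathbb E_\lambda\Big[\sum_{k\ge j}\hat\theta_k^2;\ \mathcal E_j\Big]\le3\rho r_je^{\ell_j/2}\le3\rho w_j/\varrho.$$

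Let $\alpha=\sqrt{\rho/\varrho}$. Summed over the indices with $w_j\le\lambda/\alpha$, these bounds give at most $6\alpha\bar R$. Over the remaining indices, $\max_jH_j$ has expectation at most

$$\sum_{w_k>\lambda/\alpha}\lambda p_k\le\alpha\bar R.$$

Since $\sqrt{H_j}\le\|\hat\theta-\theta(\lambda)\|+(\sum_{k\ge j}\hat\theta_k^2)^{1/2}$, Minkowski's inequality gives

$$\sqrt{\beta(\varrho,\lambda)}\le\sqrt{\mathrm{Reg}_\lambda(\hat\theta)}+(\sqrt6+1)\sqrt\alpha.$$

(ii) *Construction.* Choose $\eta$ and $\gamma\le1/100$ small, and then $K\ge2/\gamma$ large, all depending only on $\delta$. Since $\beta$ is nonincreasing, we may assume $\varrho\ge1/\gamma$.

Let $\lambda^-=\lambda_{\hat\imath}$ be given by (9) with $\psi=\max(\Psi(\epsilon),K)$. For $1\le j\le m+1$, with empty sums equal to zero, put

$$w_{jk}=\max\Big(w_k,\frac{r_j}{\gamma n_j}\Big)\quad(j\le k\le m),\qquad Z_j=\sum_{k\ge j}\frac{x_k^2-w_k}{w_{jk}},\qquad E_j=e^{\gamma Z_j/2-2\gamma^2n_j},$$

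$$\hat r_j=r_j+\min_\mu\Big[\sum_{k<j}(1-p_k(\mu))^2x_k^2+V(\mu)\Big],\qquad \Gamma=K\varrho\min_j\hat r_j(1+E_j). \tag{17}$$

Let $\lambda^+$ be the largest $\mu\in[0,\infty]$ with $V(\mu)\le\Gamma$.

*Proof of (15).* Fix $\theta$. Let $j$ be the first index with $S_j>4R(\theta)$, or $j=m+1$ if there is none. If $j\le m$, the minimizer of $B+V$ is below $w_j$, since otherwise $V\ge S_j/4$. Hence

$$\sum_{k\ge j}\theta_k^2\le4R(\theta)\le r_j+w_j,\qquad\text{so}\qquad \sum_{k\ge j}\theta_k^2/w_{jk}\le\gamma n_j+1.$$

It follows that $\log\mathbb Ee^{\gamma Z_j}\le2\gamma^2n_j+2\gamma(\gamma n_j+1)$. Thus $\mathbb EE_j^2\le2$, which also holds for $j=m+1$.

The variable $\hat r_j$ is independent of $E_j$. Inserting the minimizer of $B+V$ in (17) gives $\|\hat r_j\|_{L^2}\le\sqrt3(9R(\theta)+\epsilon)$. By Lemma 2,

$$\mathbb E\,\mathcal N(\lambda^+)\le CK\varrho(R(\theta)+\epsilon).$$

Since $\lambda^-\le\hat\lambda\le\max(\lambda^-,\lambda^+)$,

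$$\|\theta(\hat\lambda)-\theta\|^2\le(1+\eta)B(\lambda^-)+(1+1/\eta)\big[\mathcal N(\lambda^-)+\mathcal N(\lambda^+)\big].$$

Lemma 4, with $o$ as in the proof of Theorem 5, now gives (15).

*Proof of (16).* The function $\Delta(\mu)=\|\theta(\mu)-\theta(\lambda)\|^2$ decreases up to $\lambda$ and increases afterwards. Therefore

$$\Delta(\hat\lambda)\le\Delta(\lambda^\circ)+\Delta(\lambda^-\vee\lambda)+\Delta(\lambda^+\wedge\lambda). \tag{18}$$

For the second term, let $\lambda_o$ now be the first grid point at or above $\lambda$. Then

$$\mathbb E_\lambda\mathcal L_o\le(1+\eta)\bar R+A\epsilon,\qquad \sqrt{\mathcal L_{\hat\imath\vee o}}\le\sqrt{\mathcal L_o}+2\sqrt{\mathcal N(\lambda^-)}\,\mathbf 1\{\hat\imath>o\}.$$

By (3) and (12),

$$\mathbb E_\lambda\Delta(\lambda^-\vee\lambda)\le\mathbb E_\lambda\mathcal L_{\hat\imath\vee o}-\bar R\le3\eta\bar R+C_\eta(\bar R/K+\epsilon). \tag{19}$$

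The third term of (18) vanishes unless $\Gamma<V(\lambda)\le\bar R$. Assume this, and let $j$ attain the minimum defining $\Gamma$. The minimizer $\mu$ in $\hat r_j$ has $V(\mu)\le\Gamma$, so $\mu\le\lambda^+$. The coordinates $k<j$ therefore contribute at most $\hat r_j\le\bar R/K$, and

$$\Delta(\lambda^+\wedge\lambda)\le\bar R/K+H_j. \tag{20}$$

The index $j$ satisfies $K\varrho r_j<\bar R$, which forces $j\le m$. Only such indices are considered below. Since $\bar R\le r_j+\lambda n_j$, they satisfy

$$\bar R\le2\lambda n_j,\qquad \frac{r_j}{\gamma n_j}\le\min(\lambda,\bar R).$$

Also $p_kw_k\le\min(\lambda,\bar R)$, so

$$H_j\le\min(\lambda,\bar R)X_j,\qquad X_j:=\sum_{k\ge j}\lambda g_k^2/w_{jk}. \tag{21}$$

Define

$$\zeta=\max_i\Big(\sum_{k\ge i}\frac{w_k}{w_{ik}}(1-g_k^2)-2\gamma n_i\Big)_+,\qquad f_j=\frac{\bar R}{w_{jj}}.$$

Then $\mathbb Ee^{\gamma\zeta}\le1+\sum_{N\ge1}e^{-\gamma^2N}\le C_\gamma$. Since $w_{jj}\le\varrho r_je^{\ell_j}$, the inequality $\Gamma<\bar R$ implies $K(1+E_j)\le f_je^{\ell_j}$. We also have $X_j\le Z_j+2\gamma n_j+\zeta$. Combining the two gives

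$$X_j\le12M/\gamma,\qquad M:=\max\{\ell_j,\ \zeta,\ \log f_j,\ \gamma^2n_j\}\ge\tfrac12\log K. \tag{22}$$

We bound the expectation of $H_j$ according to which term attains $M$.

(a) Suppose $M=\ell_j$. Then $\ell_j>0$, so $w_{jk}=w_k$. Put $a=12/\gamma$ and $\lambda'=\lambda/a$. The event in (14) holds at $\lambda'$, and $H_j\le a^2\lambda'\sum_{k\ge j}p_k(\lambda')g_k^2$. Since $\bar R(\lambda')\le\bar R(\lambda)$, this case contributes at most $a^2\beta(\varrho)\bar R$.

(b) Suppose $M=\zeta$. By (21), this case contributes at most $C_\gamma\bar R\,\mathbb E[\zeta;\zeta\ge\frac12\log K]$. The last expectation tends to zero as $K\to\infty$, uniformly in the design.

(c) Suppose $M=\log f_j$. Then $f_j\ge\max(\sqrt K,e^{\gamma^2n_j})$. Since $X_j\ge f_jg_j^2/(2n_j)$, (22) forces $|g_j|\le C_\gamma f_j^{-1/2}\log f_j$. Summing over the indices for which this case is possible, the contribution is at most

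$$C_\gamma\bar R\sum_jf_j^{-1/2}\log^2f_j\le C_\gamma\bar RK^{-1/16}\sum_{N\ge1}e^{-\gamma^2N/8}.$$

(d) Suppose $M=\gamma^2n_j$, so that $X_j\le12\gamma n_j$. If $\lambda n_j\le4\bar R$, then (21) gives $H_j\le48\gamma\bar R$. Otherwise more than half of the indices $k\ge j$ have $w_{jk}\le\lambda$, because each $w_k>\lambda$ adds at least $\lambda/2$ to $\bar R$. For each such fixed $j$,

$$\mathbb P(X_j\le12\gamma n_j)\le e^{12\gamma n_j}3^{-n_j/4}\le e^{-n_j/8}.$$

This case therefore contributes at most $48\gamma\bar R+12\gamma\bar R\sum_NNe^{-N/8}\le C\gamma\bar R$.

Insert (19), (20) and (a)–(d) in (18). With $\eta,\gamma$ small and then $K$ large, we obtain (16). ∎

**Remark 8.** The two parts match in order. On the event in (14) we have $H_j\le\ell_j\bar R$. Treat separately the indices with $\ell_j\le\log a$, and rescale $\lambda$ as in case (a) for the others. This gives

$$\beta(\varrho/a)\le4\beta(\varrho)+2\log a\qquad(1\le a\le\varrho).$$

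Hence, for $\rho\ge C\Psi(\epsilon)$, guaranteeing the oracle ratio $\rho$ multiplies the Bayes risk by a factor of order $1+\beta(\rho)$ in the worst case over $\lambda$. This is apart from the tolerance term and the regret of $\lambda^\circ$, which Proposition 1 bounds for the marginal likelihood. The lower bound holds even when $\lambda$ is known.

## 5. TWO FAMILIES OF DESIGNS

Take $q_k=1$ and $\epsilon=mw_1$, the MSE that least squares would have if every direction were as well excited as the best one. Let $\rho^*$ be the infimum of $\rho_\epsilon$ over all estimators.

The first family has logarithmically spaced singular values, as in the simulations of Aravkin et al. [2012].

**Corollary 9.** Let $w_k=w_1\omega^{k-1}$, with $m\to\infty$ and $\kappa=\omega^{m-1}\to\infty$. Write $\mathrm{Reg}$ for the supremum of $\mathrm{Reg}_\lambda$ over $\lambda\ge w_1\sqrt\kappa$. The marginal likelihood estimator has $\mathrm{Reg}\to0$, and the following hold.

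(i) $\rho^*\to1$ if and only if $\log\kappa=o(\sqrt m)$.

(ii) If $\log\kappa/\sqrt m\to\infty$, then $\rho^*\sim2(1-1/\omega)\log\kappa$.

(iii) If $\log\kappa/\sqrt m\to\infty$ and $\omega=o(\log\kappa)$, a clipped marginal likelihood estimator has both $\rho_\epsilon\sim\rho^*$ and $\mathrm{Reg}\to0$.

(iv) If $\omega/\log\kappa\to\infty$, every sequence of estimators with $\rho_\epsilon=O(\rho^*)$ has $\mathrm{Reg}\to\infty$.

**Proof.** On the stated range of $\lambda$ we have $\mathcal I\ge m/8$ and $\bar R\ge\epsilon\sqrt\kappa/4$. The first claim follows from Proposition 1.

The estimates of $\Psi$ below are unchanged if $\epsilon$ is multiplied by a constant, so Theorem 5 transfers them to $\rho^*$. Put

$$\chi_0=(1-1/\omega)\log\kappa\asymp\min\{(\log\kappa)^2/m,\ \log\kappa\}.$$

We have $(1-1/\omega)S_j\le w_j\le w_1+(1-1/\omega)S_j$ and $\log(S_m/\epsilon)\sim\log\kappa$. Thus $\chi\le(1+o(1))\chi_0+O(1/m)$, and the lower bound of Proposition 6 is at least $(2+o(1))\chi_0$. This proves (ii) and the sufficiency in (i).

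For necessity, passing to subsequences leaves only the case $\log\kappa\asymp\sqrt m$. Put $r=1/\log\omega\asymp\log\kappa$. For a large fixed $a$, take $\lambda=e^{-a}w_m$, and set $t_k=8/a$ when $w_k\ge\lambda$ and $t_k=0$ otherwise. Eventually $D(t)\le17r/a\le L(\lambda)$, and

$$\sum(u_k-b_k)t_k\ge4r\lambda,\qquad U(\lambda)\le2r\lambda,\qquad \sum u_kt_k\le C_ar\lambda.$$

So the fraction in (4) stays bounded away from $1$.

For (iii), apply Theorem 7(ii) with tolerance $\epsilon/C_\delta$ and $\varrho=\omega$. Eventually every $\ell_j$ vanishes, so $\beta=0$. Also $\omega=o(\rho^*)$. Now let $\delta$ tend to zero slowly.

For (iv), observe that in any design with $\ell_m\ge1$ we have $\bar R\le2w_m$. The term $j=m$ in (14) then gives

$$\beta(\varrho,\ell_mw_m)\ge\tfrac14\ell_m\,\mathbb E[g_m^2;g_m^2\le1]\ge\ell_m/25. \tag{23}$$

Take $\varrho=\rho_\epsilon(\hat\theta)=O(\log\kappa)$. Since $w_m/r_m\ge c\omega$, we get $\ell_m\to\infty$, and Theorem 7(i) applies. ∎

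The second family has a single poorly excited direction.

**Corollary 10.** Let $w_1=\dots=w_{m-1}=1$ and $w_m=\kappa\ge1$, with $m\ge C$. Then $\rho^*\sim2\log(\kappa/m)$ as $\kappa/m\to\infty$. For every $\rho\ge C\log(e+\kappa/m)$,

$$\inf_{\rho_\epsilon(\hat\theta)\le\rho}\ \sup_{\lambda\ge1}\big(1+\mathrm{Reg}_\lambda(\hat\theta)\big)\asymp1+\log_+\frac\kappa{m\rho},$$

with universal constants. A clipped marginal likelihood estimator attains this order.

**Proof.** Theorem 5 and Proposition 6 give the first claim, and also $\Psi(\epsilon)\le C\log(e+\kappa/m)$. Only $\ell_m=\log_+(\kappa/(\varrho(2m-1)))$ can be positive, so $\beta(\varrho)\le\ell_m$.

The lower bound follows from (23) and Theorem 7(i) with $\varrho=\rho$. The upper bound follows from Theorem 7(ii) with $\delta=1$ and $\varrho=c\rho$, together with Proposition 1 and $\bar R\ge(m-1)/2$. ∎

Least squares has oracle ratio of order $1+\kappa/m$ on this design. So any estimator that stays within a constant of the Bayes risk has an oracle ratio at least of that order, although a logarithmic ratio is attainable.

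## 6. CONCLUSIONS

For ridge estimators, formula (4) gives the cost of not knowing the minimum MSE hyperparameter. Formula (14) gives the order of the Bayes efficiency lost by insisting on an oracle guarantee. Without large spectral gaps, clipping repairs the worst case behaviour of the marginal likelihood at arbitrarily small relative cost, up to the tolerance. With large gaps the two goals can be incompatible for every estimator.

Three limitations remain. The constants $C_\delta$ are large and have not been optimized. Theorem 7 does not identify the leading constant of the regret. Finally, a change of variables extends Theorem 5 to the parameter MSE under positive definite prior covariances that commute with $G^\top G$, but stable spline kernels with general inputs are not covered.

## REFERENCES

A. Aravkin, J.V. Burke, A. Chiuso, and G. Pillonetto. On the estimation of hyperparameters for empirical Bayes estimators: maximum marginal likelihood vs minimum MSE. In *16th IFAC Symposium on System Identification*, Brussels, 2012.

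L.D. Brown and M.G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535, 1996.

L. Cavalier and Y. Golubev. Risk hull method and regularization by projections of ill-posed inverse problems. *Annals of Statistics*, 34:1653–1677, 2006.

L. Cavalier, G.K. Golubev, D. Picard, and A.B. Tsybakov. Oracle inequalities for inverse problems. *Annals of Statistics*, 30:843–874, 2002.

L. Cavalier, Y. Golubev, O. Lepski, and A. Tsybakov. Block thresholding and sharp adaptive estimation in severely ill-posed inverse problems. *Theory of Probability and Its Applications*, 48:426–446, 2004.

M. Chen and J. Zheng. XMSE-aware adaptive empirical Bayes estimation. arXiv:2606.26975, 2026.

B. Efron and C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *Journal of the American Statistical Association*, 66:807–815, 1971.

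Y. Golubev. On universal oracle inequalities related to high-dimensional linear models. *Annals of Statistics*, 38:2751–2780, 2010.

J.L. Hodges and E.L. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23:396–407, 1952.

A. Kneip. Ordered linear smoothers. *Annals of Statistics*, 22:835–866, 1994.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338, 2000.

O.V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35:454–466, 1990.

F. Lucka, K. Proksch, C. Brune, N. Bissantz, M. Burger, H. Dette, and F. Wübbeling. Risk estimators for choosing regularization parameters in ill-posed problems: properties and limitations. *Inverse Problems and Imaging*, 12:1121–1155, 2018.

B. Mu, T. Chen, and L. Ljung. On asymptotic properties of hyperparameter estimators for kernel-based regularization methods. *Automatica*, 94:381–395, 2018.

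G. Pillonetto and A. Chiuso. Tuning complexity in regularized kernel-based regression and linear system identification: the robustness of the marginal likelihood est
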